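\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\mR}{\mathbb R}
\newcommand{\sN}{\mathcal N}
\newcommand{\sT}{\mathcal T}
\newcommand{\sI}{\mathcal I}
\newcommand{\e}{{\rm e}}
\newcommand{\rd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{An exact criterion for delay-independent incremental stability of positive Lur'e systems with bounded forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive Lur'e systems are studied whose linear part is stable and whose nonlinearity is bounded, Lipschitz and continuously differentiable in the output. The forcing in each channel ranges over a given compact set. A number $\Lambda$ is defined from the nonlinearity and the steady-state gain by linear inequalities for concave weight functions. We prove that $\Lambda<1$ is necessary and sufficient for an incremental gain bound which holds under small disturbances, uniformly over all bounded time-varying delays. It is also equivalent to a uniform linear stability margin at the equilibria of all positive networks built from the same data, which is an incremental Aizerman-type theorem with no slope condition away from equilibria. If $\Lambda<1$, then the system is incrementally exponentially input-to-state stable on bounded sets and entrains to almost periodic forcing. If $\Lambda>1$, then entrainment fails for some periodic delays, forcing and arbitrarily small disturbance. For decreasing scalar nonlinearities with nonpositive Schwarzian derivative and a convex range of gain and bias, the test reduces to the equilibria of the system itself. A similar result holds for persistent trajectories of a class of unimodal population models.
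\end{abstract}

\section{Introduction}

The object of this paper is the forced Lur'e system
\begin{equation}\label{eq:lure}
\left.\begin{aligned}
\dot x(t)&=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\\
u_j(t)&=f_j\big(y_1(t-\tau_{j1}(t)),\dots,y_p(t-\tau_{jp}(t)),\,w_j(t)\big)+v_j(t),\quad j=1,\dots,m.
\end{aligned}\right\}
\end{equation}
Its linear part is stable and positive, with steady-state gain $G=-CA^{-1}B$. The forcing terms $w_j$ take values in a prescribed compact set $W$ and need not be small. They may represent an inflow, a fecundity or a harvesting effort. The $v_j$ are small disturbances, and the $\tau_{ji}$ are bounded delays, possibly zero.

Incremental stability~\cite{angeli} concerns the distance between two trajectories. It gives a nonlinear system a single long-term response to each input, and hence entrainment to periodic and almost periodic inputs. For Lur'e systems it is usually derived from a bound on all the slopes of $f$, through small-gain or circle criteria~\cite{ggl} or non-Euclidean contraction~\cite{dpb}. The dynamic multipliers which improve on these tests for ordinary stability do not in general apply to increments, as discussed in~\cite{heath}. A recent criterion~\cite{kk} requires contraction only where trajectories ultimately lie, and yields entrainment to small inputs.

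For positive systems, Piengeon and Guiver~\cite{pg}, continuing~\cite{dgt}, proved an incremental form of the real Aizerman conjecture. In the delay-free case, if the slopes of $f$ are bounded in modulus by a matrix $\Delta$ with $\rho(\Delta G)<1$, then the system is incrementally exponentially input-to-state stable. This test uses only $G$ and $f$, and is a linear inequality for a positive vector of weights. However, it does not use the range of the forcing, which in positive models is nearly always constrained. For the usual population models it holds only when the unforced population dies out. The localised version in~\cite{pg} requires advance knowledge that trajectories avoid the steep parts of $f$. This raises the question of what the exact condition on $G$, $f$ and $W$ is.

Our main result, Theorem~\ref{thm:main}, answers this question for bounded, Lipschitz nonlinearities which are continuously differentiable in $y$. The constant weights must be replaced by \emph{concave functions}. When $m=p=1$ and $G=1$, the condition is that
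\begin{equation}\label{eq:scalar}
|\partial_y f(y,w)|\,\phi(y)\le\gamma\,\phi(f(y,w))\quad\forall\,y\in U^*,\ \forall\,w\in W,
\end{equation}
for some $\gamma<1$ and some positive concave $\phi$, where $U^*$ is the largest interval reproduced by $f$. In any dimension, the corresponding condition is equivalent to each of the following, both required to hold under small disturbances:
\begin{itemize}
\item the given system~\eqref{eq:lure} has a finite asymptotic incremental gain, independent of the delays;
\item the linearisations at the equilibria of all positive networks assembled from $f$ and $G$ are stable, with a common gain margin.
\end{itemize}
The infimum $\Lambda$ of the admissible $\gamma$ is a sharp threshold. Below one we obtain an exponential estimate of the type in~\cite{pg}, on bounded sets of initial data. Above one, the given system has two periodic responses to the same periodic delays, forcing and small disturbance.

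For two classes of scalar nonlinearities the networks can be dispensed with. Proposition~\ref{prop:schwarz} treats decreasing functions whose gain and bias vary in a convex set. There, a slope condition at the equilibria of the system itself suffices when the Schwarzian derivative is nonpositive, and can fail to suffice otherwise. Proposition~\ref{prop:unimodal} treats a class containing the Mackey--Glass, Hassell and generalised Ricker laws. Their persistent trajectories converge to one another under arbitrary variation of the fecundity in a compact positive range below the autonomous delay-independent threshold.

Several ingredients come from earlier work. State-dependent weights are familiar as a sufficient tool in contraction theory~\cite{fs}, including for monotone systems~\cite{coogan}, and $\phi(y)=y$ gives Thompson's metric~\cite{thompson}. They also underlie the potential method for spin systems on trees~\cite{lly}, where the weight $|g'|^{-1/2}$ used in Proposition~\ref{prop:schwarz} occurs for particular $g$. The iteration defining $U^*$ is of the kind used in the small-gain theorem of Angeli and Sontag~\cite{as}. Our converse is a nonlinear relative of the theorems of Chazan and Miranker~\cite{cm} and Berger and Wang~\cite{bw}, and signs are removed by a two-fold cover, as for graphs in~\cite{bl}. The Schwarzian derivative is a standard tool for the global stability of an equilibrium~\cite{singer,lr}. Nonautonomous Nicholson systems are studied in~\cite{faria,sv}, and no novelty is claimed for that particular nonlinearity. To our knowledge, the exact role of concavity and the equivalences above are new.

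Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:lure} introduces the assumptions and the number $\Lambda$. The main theorem is proved in Section~\ref{sec:main}. Consequences, examples and a summary occupy Sections~\ref{sec:cons}--\ref{sec:summary}. Three technical proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We use the maximum norm $\|\cdot\|$ and its induced matrix norm. Inequalities and absolute values of vectors and matrices are taken entrywise, and $M\gg0$ means that all entries of $M$ are positive. The spectral radius is denoted by $\rho$. A \emph{box} $U=U_1\times\dots\times U_m$ is a product of nonempty compact intervals, possibly degenerate. The set of $p\times m$ matrices $Z=(z_{ik})$ whose rows lie in $U$ is denoted by $U^p$. For a delay bound $h$ we put $\|x\|_t:=\max_{t-h\le s\le t}\|x(s)\|$.

\subsection{Positive linear systems}

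Let $A$ be Metzler (nonnegative off the diagonal) and Hurwitz, and let $B,C\ge0$. Then $H(t):=C\e^{At}B\ge0$ and $G=\int_0^\infty H(t)\,\rd t$. Consequently,
\begin{equation}\label{eq:dc}
|C(sI-A)^{-1}B|\le G\quad\text{whenever }{\rm Re}\,s\ge0.
\end{equation}
We also use three facts about a square matrix $M\ge0$. The number $\rho(M)$ is an eigenvalue with a nonnegative eigenvector. If $Mq\le\gamma q$ with $q\gg0$, then $\rho(M)\le\gamma$. If $Mq\ge\gamma q$ with $0\ne q\ge0$, then $\rho(M)\ge\gamma$.

\subsection{An averaging inequality}

A continuous function $\phi:\mR\to[c_1,c_2]\subset(0,\infty)$ defines the metric
\[ d_\phi(a,b):=\Big|\int_a^b\frac{\rd s}{\phi(s)}\Big|,\qquad\text{with}\qquad \frac{|a-b|}{c_2}\le d_\phi(a,b)\le\frac{|a-b|}{c_1}. \]
The \emph{geodesic} from $a$ to $b$ is the monotone path $a^\theta$, $0\le\theta\le1$, joining them with $|\partial_\theta a^\theta|=d_\phi(a,b)\phi(a^\theta)$. A positive linear system averages its inputs, and the next lemma shows why concave weights suit it.

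\begin{lemma}\label{lem:average}
Let $\phi$ be concave on a compact interval $V$, and let $a,b$ be measurable $V$-valued functions on a probability space. Then $d_\phi(\int a,\int b)\le\sup d_\phi(a,b)$.
\end{lemma}

\begin{proof}
Let $r$ be the supremum, and join $a$ to $b$ pointwise by geodesics. Jensen's inequality gives $|\partial_\theta\int a^\theta|\le r\int\phi(a^\theta)\le r\phi(\int a^\theta)$. Divide by $\phi(\int a^\theta)$ and integrate over $\theta$.
\end{proof}

\section{Lur'e systems}\label{sec:lure}

Unless stated otherwise, the data in~\eqref{eq:lure} satisfy the following.
\begin{enumerate}[label={\bfseries (A\arabic*)},ref={\rm (A\arabic*)}]
\item\label{A1} $A$ is Metzler and Hurwitz, and $B,C\ge0$.
\item\label{A2} $W$ is a nonempty compact subset of a Euclidean space. Each $f_j:\mR^p\times W\to\mR$ is bounded and Lipschitz with constant $L\ge1$, and the derivatives $\partial_if_j:=\partial f_j/\partial y_i$ exist and are continuous on $\mR^p\times W$.
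\end{enumerate}
The signals $w_j$, $v_j$ and $\tau_{ji}$ are Borel measurable, with $w_j(t)\in W$, $v$ bounded and $0\le\tau_{ji}(t)\le h$ for some $h$. Each continuous initial function on $[t_0-h,t_0]$ then determines a unique locally absolutely continuous solution on $[t_0,\infty)$. We speak of an \emph{$\eps$-trajectory} if $\|v(t)\|\le\eps$ for all $t$.

\subsection{The concave gain}

For $Z\in\mR^{p\times m}$ define $Y(Z)\in\mR^p$ and $F_j$ by
\[ Y(Z)_i:=\sum_kG_{ik}z_{ik},\qquad F_j(Z,w):=f_j(Y(Z),w). \]
The entry $z_{ik}$ stands for the average of the $k$-th input seen by the $i$-th output. For a box $U$, let $\sI(U)$ be the box whose $j$-th side is the convex hull of $F_j(U^p\times W)$. The map $\sI$ preserves inclusions and is continuous in the endpoints. Let $U^0_j$ be the closed convex hull of the range of $f_j$. The boxes $\sI^n(U^0)$ decrease to a box $U^*$, the \emph{core}, which is the largest box with $\sI(U^*)=U^*$.

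For a tuple $\phi=(\phi_1,\dots,\phi_m)$ of functions, put
\[ D_j[\phi](Z,w):=\sum_{i,k}|\partial_if_j(Y(Z),w)|\,G_{ik}\,\phi_k(z_{ik}). \]
The \emph{concave gain} $\Lambda$ is the infimum of those $\gamma>0$ for which there are continuous concave functions $\phi_j:U_j^*\to(0,\infty)$ with
\begin{equation}\label{eq:weight}
D_j[\phi](Z,w)\le\gamma\,\phi_j(F_j(Z,w))\quad\forall\,Z\in(U^*)^p,\ \forall\,w\in W,\ j=1,\dots,m.
\end{equation}
It depends only on $G$, $f$ and $W$. Our stability hypothesis is:
\begin{enumerate}[label={\bfseries (H)},ref={\rm (H)}]
\item\label{H} $\Lambda<1$.
\end{enumerate}
The inequalities~\eqref{eq:weight} are linear in $\phi$, and it suffices to verify them on any box containing the core. If $|\partial_if_j|\le\Delta_{ji}$, then constant weights give $\Lambda\le\rho(\Delta G)$. Thus, under \ref{A1} and \ref{A2}, the hypothesis of~\cite{pg} implies \ref{H}.

\subsection{Networks}

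A \emph{network} has a finite set of nodes, partitioned into nonempty sets as $\sN=\sN_1\cup\dots\cup\sN_m$. A node $\nu\in\sN_j$ has \emph{type} $j(\nu):=j$. The linear part is any triple $(\tilde A,\tilde B,\tilde C)$ satisfying \ref{A1}, with inputs $u_\nu$ and outputs $y_{\nu1},\dots,y_{\nu p}$ for $\nu\in\sN$, whose steady-state gain satisfies
\[ \sum_{\mu\in\sN_k}\tilde G_{\nu i,\mu}=G_{ik}\quad\forall\,\nu,i,k. \]
The feedback is
\[ u_\nu(t)=f_{j(\nu)}\big(y_{\nu1}(t-\tau_{\nu1}(t)),\dots,y_{\nu p}(t-\tau_{\nu p}(t)),w_\nu(t)\big)+v_\nu(t),\qquad w_\nu(t)\in W. \]
System~\eqref{eq:lure} is a network with one node of each type and $y_{ji}=y_i$. When $m=p=1$, the networks are the positive Lur'e systems with the repeated nonlinearity $f$ for which every row sum of $\tilde G$ equals $G$. We say that $u$ \emph{lies in} a box $U$ if $u_\nu\in U_{j(\nu)}$ for all $\nu$.

An \emph{$\eps$-equilibrium} is a constant $\eps$-trajectory with constant $w$ and $v$. The Jacobian there of the feedback with respect to the outputs is denoted by $\Sigma$, so that the delay-free linearisation has matrix $\tilde A+\tilde B\Sigma\tilde C$.

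An \emph{averaging array} is an array $\pi=(\pi_{\nu i,\mu})\ge0$ with $\sum_{\mu\in\sN_k}\pi_{\nu i,\mu}=1$ for all $\nu,i,k$. For $u\in\mR^\sN$, let $\pi_\nu u$ be the $p\times m$ matrix with entries $\sum_{\mu\in\sN_k}\pi_{\nu i,\mu}u_\mu$. The choices $\tilde A=-I$, $\tilde B=I$ and $\tilde C_{\nu i,\mu}=G_{i\,j(\mu)}\pi_{\nu i,\mu}$, with constant forcing and no delays, give the \emph{elementary network}
\begin{equation}\label{eq:elementary}
\dot x=-x+\Phi(x)+v,\qquad\Phi(x)_\nu:=F_{j(\nu)}(\pi_\nu x,w_\nu).
\end{equation}
Its $\eps$-equilibria are the points $u$ with $\|u-\Phi(u)\|\le\eps$, and $\Sigma\tilde G=\Phi'(u)$ there.

Trajectories of a general network are related to the maps $F_j$ as follows. Fix $u^0\in U^*$, and let $x^0$ be the steady state of the linear part for the inputs $u_\mu=u^0_{j(\mu)}$. If $G_{ik}>0$, then $G_{ik}^{-1}(\tilde C\e^{\tilde As}\tilde B)_{\nu i,\mu}\,\rd s$ is a probability measure on the pairs $(\mu,s)\in\sN_k\times[0,\infty)$. Given $T>0$, let $Z_\nu(t)_{ik}$ be the mean of the function equal to $u_\mu(t-s)$ for $s\le T$ and to $u_k^0$ for $s>T$. If $G_{ik}=0$, put $Z_\nu(t)_{ik}:=u^0_k$. Variation of parameters gives
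\begin{equation}\label{eq:rep}
y_{\nu i}(t)=Y(Z_\nu(t))_i+\big(\tilde C\e^{\tilde AT}(x(t-T)-x^0)\big)_{\nu i}\quad\forall\,t\ge t_0+T.
\end{equation}

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:extend}
Let $\gamma>\Lambda$. There are $\eps>0$, a box $V$ containing $U^*$ in its interior, and continuous functions $\phi_j:\mR\to[c_1,c_2]\subset(0,\infty)$, concave on $V_j$, such that, with $d_j:=d_{\phi_j}$,
\begin{align}
\sum_{i,k}|\partial_if_j(Y(Z)+e,w)|\,G_{ik}\phi_k(z_{ik})&\le\gamma\,\phi_j\big(f_j(Y(Z)+e,w)+v\big),\label{eq:robust}\\
d_j\big(f_j(Y(Z)+e,w)+v,\ f_j(Y(Z')+e,w)+v\big)&\le\gamma\max_{i,k}d_k(z_{ik},z'_{ik})\label{eq:contract}
\end{align}
for all $j$, all $Z,Z'\in V^p$, all $w\in W$ and all $\|e\|,|v|\le\eps$.
\end{lemma}

\begin{lemma}\label{lem:absorb}
Let the box $V$ contain $U^*$ in its interior. There is $\eps>0$ with the following property. For every network and all $h,R\ge0$ there is $T_1$ such that, along every $\eps$-trajectory with delays at most $h$ and $\|x\|_{t_0}\le R$, the input $u(t)$ lies in $V$ for all $t\ge t_0+T_1$.
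\end{lemma}

\section{Incremental stability}\label{sec:main}

For two trajectories, labelled $a$ and $b$, write
\[ E(t):=\|w_a(t)-w_b(t)\|+\|v_a(t)-v_b(t)\|. \]
We can now state the main result.

\begin{theorem}\label{thm:main}
Under \ref{A1} and \ref{A2}, the following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item Hypothesis \ref{H} holds.
\item There are $\eps,\Gamma_0>0$ with the following property. For every network and all $h,R\ge0$ there are $\Gamma,\xi>0$ such that any two $\eps$-trajectories with the same delays, at most $h$, and with $\|x_a\|_{t_0},\|x_b\|_{t_0}\le R$, satisfy
\begin{align}
\|x_a(t)-x_b(t)\|&\le\Gamma\Big(\e^{-\xi(t-t_0)}\|x_a-x_b\|_{t_0}+\int_{t_0}^t\e^{-\xi(t-s)}E(s)\,\rd s\Big)\quad\forall\,t\ge t_0,\label{eq:iss}\\
\limsup_{t\to\infty}\|y_a(t)-y_b(t)\|&\le\Gamma_0\limsup_{t\to\infty}E(t).\label{eq:gain}
\end{align}
\item There are $\eps,\Gamma_0>0$ such that~\eqref{eq:gain} holds for any two $\eps$-trajectories of the given system~\eqref{eq:lure} with the same bounded delays.
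\item There is $\eps>0$ such that $\tilde A+(1+\eps)\tilde B\Sigma\tilde C$ is Hurwitz at every $\eps$-equilibrium of every network.
\end{enumerate}
Whatever the value of $\Lambda$,
\begin{equation}\label{eq:formula}
\Lambda=\lim_{\eps\searrow0}\ \sup\big\{\rho(\Sigma\tilde G):\ \eps\text{-equilibria of networks}\big\}.
\end{equation}
If $\Lambda>1$ and $\eps>0$, then some elementary network has two distinct $\eps$-equilibria with the same $w$ and $v$. Moreover,~\eqref{eq:lure} then has two periodic $\eps$-trajectories with the same periodic $\tau$, $w$ and $v$, but with different outputs.
\end{theorem}

The converse assertions rest on two lemmas. The first turns the absence of concave weights into a finite network.

\begin{lemma}\label{lem:network}
Let $0<\kappa<\Lambda$ and $\eps>0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Some elementary network has an $\eps$-equilibrium at which $\kappa$ is an eigenvalue of $\Phi'$.
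\item Some elementary network with $\pi\gg0$ has $\eps$-equilibria $u_a\ne u_b$ with $\Phi(u_a)-\Phi(u_b)=\kappa(u_a-u_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\sc Step 1: growth of concave envelopes.} Let $\phi$ be a tuple of continuous, concave, nonnegative functions on the sides of $U^*$. The convex hull of
\[ \big\{(F_j(Z,w),D_j[\phi](Z,w)):Z\in(U^*)^p,\ w\in W\big\}\subset\mR^2 \]
is compact and projects onto $U_j^*$. Let $(\sT\phi)_j$ be the function whose graph is its upper boundary. It is concave and upper semicontinuous on a compact interval, and hence continuous. It is the least concave function with $D_j[\phi]\le(\sT\phi)_j\circ F_j$. Therefore $\sT$ is monotone, positively homogeneous and subadditive, and~\eqref{eq:weight} says that $\sT\phi\le\gamma\phi$.

Identify nonnegative vectors with tuples of constant functions, and let $\one$ be the vector of ones. If $\sT^n\one\le\gamma^n\one$ for some $\gamma>0$ and $n\ge1$, then $\phi:=\sum_{l=0}^{n-1}\gamma^{-l}\sT^l\one$ is positive and satisfies $\sT\phi\le\gamma\phi$. Hence
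\begin{equation}\label{eq:growth}
\max_j\max(\sT^n\one)_j\ge\Lambda^n\quad\forall\,n\ge1.
\end{equation}

Write $U^*_j=[a_j,b_j]$. Choose $\lambda\in(\kappa,\Lambda)$, then $\omega\in(0,1)$, and then $n\ge1$, such that
\[ \frac{\omega}{1-\omega}\max_j(b_j-a_j)\le\frac\eps2\qquad\text{and}\qquad\omega\Lambda^n\ge m\lambda^n. \]
Let $K_{jk}:=\max(\sT^ne_k)_j$, where $e_k$ is the $k$-th unit vector. Then $\sT^nc\le Kc$ for all vectors $c\ge0$. Thus $\sT^{nl}\one\le K^l\one$ for all $l$, and~\eqref{eq:growth} gives $\rho(K)\ge\Lambda^n$. Let $c$ be a nonnegative eigenvector of $K$ for $\rho(K)$. By monotonicity,
\[ \max(\sT^nc)_j\ge\max_kK_{jk}c_k\ge\Lambda^nc_j/m. \]
With $\phi^l:=\lambda^{-l}\sT^lc$, there are therefore points $r_j\in U_j^*$ such that
\begin{equation}\label{eq:root}
\omega\,\phi_j^n(r_j)\ge c_j\quad\forall\,j.
\end{equation}

{\sc Step 2: a finite network with large absolute loop gain.} Each node $\nu$ will carry a matrix $Z_\nu\in(U^*)^p$, a point $w_\nu\in W$, and numbers $u_\nu$ and $\delta_\nu\ge0$.

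For each type $j$, first create two \emph{anchor} nodes. Choose their pairs $(Z_\nu,w_\nu)$ so that $F_j$ takes the values $a_j$ and $b_j$, which is possible because $\sI(U^*)=U^*$. Give them the values $u_\nu=a_j-\eps/2$ and $u_\nu=b_j+\eps/2$, respectively, and put $\delta_\nu=0$.

A \emph{request} is a triple $(l,k,z)$ with $0\le l\le n$ and $z\in U_k^*$. It is \emph{met} by a probability vector on the nodes of type $k$ if the mean of $u$ equals $z$ and the mean of $\delta$ is at least $\phi_k^l(z)$. If $l\ge1$, then $(z,\phi^l_k(z))$ is a finite convex combination of points
\[ (u_\nu,\delta_\nu):=\big(F_k(Z_\nu,w_\nu),\ \lambda^{-1}D_k[\phi^{l-1}](Z_\nu,w_\nu)\big). \]
Create one node of type $k$ for each of these points. This meets the request. Each new node then issues the requests $(l-1,k',(Z_\nu)_{ik'})$, for all $i$ and $k'$.

Start this procedure from the $m$ requests $(n,j,r_j)$. After finitely many steps, only requests of the form $(0,k,z)$ remain. For each of them, write $z=\omega r_k+(1-\omega)z'$. By the choice of $\omega$, the point $z'$ lies between the values of the anchors of type $k$. Give weight $\omega$ to the probability vector which meets $(n,k,r_k)$, and weight $1-\omega$ to the combination of anchors with mean $z'$. By~\eqref{eq:root}, this meets the request.

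For a node $\nu$ other than an anchor, let $(\pi_{\nu i,\mu})_{\mu\in\sN_k}$ be the vector which meets its request for $(Z_\nu)_{ik}$. For an anchor, use the combination of anchors with mean $(Z_\nu)_{ik}$. Then $\pi_\nu u=Z_\nu$ for all $\nu$, and so $\|u-\Phi(u)\|\le\eps/2$. Define
\[ M_{\nu\mu}:=\sum_i\Big|\frac{\partial F_{j(\nu)}}{\partial z_{i\,j(\mu)}}(\pi_\nu u,w_\nu)\Big|\,\pi_{\nu i,\mu}. \]
A node created at level $l$ satisfies $(M\delta)_\nu\ge D_{j(\nu)}[\phi^{l-1}](Z_\nu,w_\nu)=\lambda\delta_\nu$, and anchors have $\delta_\nu=0$. Thus $M\delta\ge\lambda\delta$, and $\delta\ne0$ by~\eqref{eq:root}. It follows that $\rho(M)\ge\lambda$. Keeping $u$ and $w$ fixed and perturbing $\pi$ slightly, we arrange that
\[ \pi\gg0,\qquad\|u-\Phi(u)\|<\eps,\qquad\rho:=\rho(M)>\kappa. \]

{\sc Step 3: removal of signs.} Now let $\delta$ denote a nonnegative eigenvector of $M$ for $\rho$. Let $s_{\nu ik}\in\{-1,1\}$ be the sign of $\partial F_{j(\nu)}/\partial z_{ik}$ at $(\pi_\nu u,w_\nu)$, chosen arbitrarily if this derivative vanishes. Let $S_\nu$ have entries $s_{\nu ik}(\pi_\nu\delta)_{ik}$, and put
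\[ \psi_\nu(t):=F_{j(\nu)}(\pi_\nu u+tS_\nu,w_\nu),\qquad\text{so that}\qquad\psi_\nu'(0)=(M\delta)_\nu=\rho\delta_\nu. \]
Replace each node $\nu$ by two nodes $(\nu,\alpha)$, $\alpha=\pm1$, with the same type and forcing. Given $\theta_\nu\in[0,1)$, define a strictly positive averaging array and a family of points by
\[ \hat\pi_{(\nu,\alpha)i,(\mu,\alpha')}:=\tfrac12\big(1+\alpha\alpha'\theta_\nu s_{\nu i\,j(\mu)}\big)\pi_{\nu i,\mu},\qquad u^t_{(\nu,\alpha)}:=u_\nu+\alpha t\delta_\nu. \]
Summing over $\alpha'$ shows that $\hat\pi_{(\nu,\alpha)}u^t=\pi_\nu u+\alpha\theta_\nu tS_\nu$. Hence the new network satisfies
\begin{equation}\label{eq:double}
\hat\Phi(u^t)_{(\nu,\alpha)}=\psi_\nu(\alpha\theta_\nu t).
\end{equation}
In particular, $u^t$ is an $\eps$-equilibrium for all small $|t|$, uniformly in the $\theta_\nu$.

For (a), take $\theta_\nu=\kappa/\rho$ and differentiate~\eqref{eq:double} at $t=0$. For (b), fix a small $t>0$ such that $\psi_\nu(t)-\psi_\nu(-t)>2\kappa t\delta_\nu$ whenever $\delta_\nu>0$. For these nodes, the intermediate value theorem gives $\theta_\nu\in(0,1)$ with
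\[ \psi_\nu(\theta_\nu t)-\psi_\nu(-\theta_\nu t)=2\kappa t\delta_\nu. \]
For the other nodes, this equality holds with $\theta_\nu=0$. By~\eqref{eq:double}, the points $u_a:=u^t$ and $u_b:=u^{-t}$ have the required property.
\end{proof}

The second lemma shows that, with periodic delays, the given linear part reproduces the equilibria of such a network exactly.

\begin{lemma}\label{lem:embed}
Consider an elementary network with $\pi\gg0$. There are piecewise constant maps $\sigma_k:\mR\to\sN_k$ and bounded delays $\tau_{ki}$, all with a common period, with the following property. For every $u\in\mR^\sN$, system~\eqref{eq:lure} with
\[ w_k(t)=w_{\sigma_k(t)},\qquad v_k(t)=(u-\Phi(u))_{\sigma_k(t)} \]
has a periodic trajectory with $y_i(t_{\nu i})=Y(\pi_\nu u)_i$ for all $\nu$ and $i$. The times $t_{\nu i}$ and the period are independent of $u$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the compact convex set of averaging arrays on $\sN$, and let $q\in\Pi$. Divide $\mR$ into slots of length $T$, labelled cyclically by the pairs $(\nu,i)$, and divide each slot into $N$ equal cells. In each cell of a slot labelled $(\nu,i)$, let $\sigma_k$ run through $\sN_k$ in a fixed order, spending the fraction $q_{\nu i,\mu}$ of the cell at $\mu$. Let $t_{\nu i}$ be the end of one such slot. For $\mu\in\sN_k$ put
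\[ \hat q_{\nu i,\mu}:=\frac1{G_{ik}}\int_{\{s\ge0\,:\,\sigma_k(t_{\nu i}-s)=\mu\}}H_{ik}(s)\,\rd s \]
if $G_{ik}>0$, and $\hat q_{\nu i,\mu}:=q_{\nu i,\mu}$ otherwise. The map $q\mapsto\hat q$ is continuous from $\Pi$ to $\Pi$, and
\[ G_{ik}|\hat q_{\nu i,\mu}-q_{\nu i,\mu}|\le\int_T^\infty H_{ik}(s)\,\rd s+\frac{T^2}N\sup_{s\ge0}|H_{ik}'(s)|. \]
Choose $T$ and then $N$ so large that every entry of $|\hat q-q|$ is at most the smallest entry of $\pi$, for all $q\in\Pi$. Then $q\mapsto\pi+q-\hat q$ maps $\Pi$ into itself. Brouwer's theorem provides $q$ with $\hat q=\pi$, and we fix this $q$.

Let $t-\tau_{ki}(t)$ be the latest time, not after $t$, at which a slot labelled $(\sigma_k(t),i)$ ended. These delays are periodic and bounded. Since $\hat q=\pi$, the periodic response of $(A,B,C)$ to the inputs $t\mapsto u_{\sigma_k(t)}$ satisfies $y_i(t_{\nu i})=Y(\pi_\nu u)_i$. The feedback in channel $k$ therefore equals $\Phi(u)_{\sigma_k(t)}+v_k(t)=u_{\sigma_k(t)}$, so this response is a trajectory of~\eqref{eq:lure}.
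\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Fix $\gamma\in(\Lambda,1)$. Take $V$ and $\phi$ from Lemma~\ref{lem:extend}, and take $\eps$ small enough for both Lemma~\ref{lem:extend} and Lemma~\ref{lem:absorb}. None of these depends on the network. Consider two trajectories as in (ii). Since $f$ is bounded, their states are bounded by a constant $R'$ which depends only on the network and $R$. Put
\[ \Theta(t):=\max_\nu d_{j(\nu)}(u_{a,\nu}(t),u_{b,\nu}(t)),\qquad X(t):=\|x_a(t)-x_b(t)\|. \]
Let $T$ be so large that $\|\tilde C\e^{\tilde AT}\|(R'+\|x^0\|)\le\eps$. Let $t\ge t_1:=t_0+T_1+T+h$ and $J_t:=[t-T-h,t]$.

Apply~\eqref{eq:rep} row by row at the times $t-\tau_{\nu i}(t)$. The arguments of $f_{j(\nu)}$ along the two trajectories then take the form $Y(Z_a)+e_a$ and $Y(Z_b)+e_b$, where
\[ Z_a,Z_b\in V^p,\qquad\|e_a\|\le\eps,\qquad\|e_a-e_b\|\le\|\tilde C\e^{\tilde AT}\|\sup_{J_t}X. \]
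By Lemma~\ref{lem:average}, corresponding entries of $Z_a$ and $Z_b$ are at distance at most $\sup_{J_t}\Theta$ in the metrics $d_k$. Use~\eqref{eq:contract} to change $Z_a$ into $Z_b$, and the Lipschitz bound to change $e_a,w_a,v_a$ into $e_b,w_b,v_b$. With $L_1:=L/c_1$, this gives
\[ \Theta(t)\le\gamma\sup_{J_t}\Theta+L_1\|\tilde C\e^{\tilde AT}\|\sup_{J_t}X+L_1E(t). \]
Variation of parameters gives, with $L_2:=1+c_2\int_0^\infty\|\e^{\tilde As}\tilde B\|\,\rd s$,
\[ X(t)\le\|\e^{\tilde AT}\|X(t-T)+L_2\sup_{J_t}\Theta. \]
Put $Q:=\max\{\Theta,\gamma X/L_2\}$ and $\gamma_1:=(1+\gamma)/2$. As $L_1$ and $L_2$ do not depend on $T$, we may take $T$ so large that
\begin{equation}\label{eq:Q}
Q(t)\le\gamma_1\sup_{J_t}Q+L_1E(t)\quad\forall\,t\ge t_1.
\end{equation}
The function $Q$ is bounded, so $\limsup Q\le L_1(1-\gamma_1)^{-1}\limsup E$. The impulse response is nonnegative and $\|\tilde G\|=\|G\|$, so $\limsup\|y_a-y_b\|\le c_2\|G\|\limsup Q$. This proves~\eqref{eq:gain}, with $\Gamma_0$ independent of the network, $h$ and $R$.

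To prove~\eqref{eq:iss}, suppose first that $E=0$, and put $S(t):=\sup_{s\ge t}Q(s)$. By~\eqref{eq:Q}, $S(t)\le\gamma_1S(t-T-h)$ for $t\ge t_1$. In particular $S(t_0)=\sup_{[t_0,t_1]}Q$, which Gronwall's inequality bounds by a constant multiple of $\|x_a-x_b\|_{t_0}$. Iteration gives~\eqref{eq:iss} in this case.

In general, for integers $l\ge0$, let $x^l$ have the initial function of $x_b$, the inputs $(w_b,v_b)$ before time $t_0+l$, and the inputs $(w_a,v_a)$ afterwards. These trajectories are bounded by $R'$, and $x^l=x_b$ up to time $t_0+l$. The case already proved applies to $x_a$ and the trajectory with $l=0$. Gronwall's inequality gives a constant $L_3$ such that
\[ \|x^{l+1}(t)-x^l(t)\|\le L_3\int_{t_0+l}^tE(s)\,\rd s\quad\forall\,t\in[t_0+l,t_0+l+1]. \]
After this interval the two trajectories have the same inputs, and the case already proved applies with $R'$ in place of $R$. Summation over $l$ yields~\eqref{eq:iss}. For later use, note that this last argument needs only a bound on $v_b$, on which the constants then depend, and not its smallness.

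(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Suppose that $\Lambda\ge1$, and let $0<\kappa<1$. Lemma~\ref{lem:network}(b) and Lemma~\ref{lem:embed} give two periodic $\eps$-trajectories of~\eqref{eq:lure} with the same delays and forcing, for which
\begin{equation}\label{eq:lower}
\sup E\le|1-\kappa|\,\|u_a-u_b\|,\qquad\limsup_{t\to\infty}\|y_a(t)-y_b(t)\|\ge\frac{\|\Phi(u_a)-\Phi(u_b)\|}L=\frac\kappa L\|u_a-u_b\|.
\end{equation}
Hence $\Gamma_0\ge\kappa/(L(1-\kappa))$, which is impossible as $\kappa\nearrow1$.

Formula~\eqref{eq:formula}. The limit is at least $\Lambda$ by Lemma~\ref{lem:network}(a). For the opposite inequality, let $\gamma>\Lambda$ and choose $V,\phi,\eps$ as at the start of the proof. At an $\eps$-equilibrium, $u$ lies in $V$ by Lemma~\ref{lem:absorb}. The outputs of node $\nu$ equal $Y(Z_\nu)$, where $Z_\nu\in V^p$ satisfies $G_{ik}(Z_\nu)_{ik}=\sum_{\mu\in\sN_k}\tilde G_{\nu i,\mu}u_\mu$. With $q_\nu:=\phi_{j(\nu)}(u_\nu)$, concavity and~\eqref{eq:robust} give
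\[ (|\Sigma|\tilde Gq)_\nu\le D_{j(\nu)}[\phi](Z_\nu,w_\nu)\le\gamma q_\nu. \]
Thus $\rho(\Sigma\tilde G)\le\rho(|\Sigma|\tilde G)\le\gamma$.

(i)$\Rightarrow$(iv). In the preceding argument, take $\gamma<1$ and reduce $\eps$ until $(1+\eps)\gamma<1$. By~\eqref{eq:dc}, the matrix $I-(1+\eps)\Sigma\tilde C(sI-\tilde A)^{-1}\tilde B$ is invertible for ${\rm Re}\,s\ge0$. Hence $\tilde A+(1+\eps)\tilde B\Sigma\tilde C$ is Hurwitz.

(iv)$\Rightarrow$(i). If $\Lambda\ge1$, apply Lemma~\ref{lem:network}(a) with $1/(1+\eps)<\kappa<1$. Then $-I+(1+\eps)\Phi'$ has a positive eigenvalue at an $\eps$-equilibrium, contrary to (iv).

Finally, if $\Lambda>1$, apply Lemma~\ref{lem:network}(b) with $\kappa=1$. The two equilibria have the same disturbance $u_a-\Phi(u_a)=u_b-\Phi(u_b)$. Lemma~\ref{lem:embed} transfers them to~\eqref{eq:lure}, and the outputs differ, as in~\eqref{eq:lower}.
\end{proof}

\begin{remark}
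(i) Necessity concerns the given linear part under all bounded measurable delays, or the class of all delay-free networks. A particular delay-free system may be incrementally stable although $\Lambda>1$. Necessity also uses the freedom to choose the $w_j$ separately. If they are tied to one another, then \ref{H} remains sufficient.

(ii) Let $m=p=1$, $G=1$ and $f(y,w)=g(y)+w$ with $W=[-R,R]$. Any given $y$ is an equilibrium for some $w\in W$ once $R$ is large. By~\eqref{eq:formula}, $\Lambda\to\sup|g'|$ as $R\to\infty$. In this setting, the test of~\cite{pg} is the limit of the exact test as the constraint on the forcing is removed.
\end{remark}

\section{Consequences of the criterion}\label{sec:cons}

\subsection{Response to almost periodic forcing}

A locally integrable function $z$ on $\mR$ is \emph{Stepanov almost periodic} if, for each $\eta>0$, the numbers $\theta$ with $\sup_t\int_t^{t+1}\|z(s+\theta)-z(s)\|\,\rd s\le\eta$ form a relatively dense set. Bohr almost periodicity of a continuous function is defined likewise, using the supremum norm.

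\begin{corollary}\label{cor:ap}
Assume \ref{A1}, \ref{A2} and \ref{H}. Consider~\eqref{eq:lure}, or any network, with $v=0$ and with forcing and bounded delays defined on $\mR$. There is exactly one bounded state trajectory $x_*$ on $\mR$, and every state trajectory converges to it exponentially. If $(w,\tau)$ is periodic, then $x_*$ has the same period. If $(w,\tau)$ is Stepanov almost periodic, then $x_*$ is Bohr almost periodic.
\end{corollary}

\begin{proof}
The trajectories with zero initial function at the times $-1,-2,\dots$ are uniformly bounded. By~\eqref{eq:iss}, they converge locally uniformly to a bounded trajectory $x_*$. Uniqueness and attractivity also follow from~\eqref{eq:iss}.

The function $x_*$ is Lipschitz. Therefore $x_*(\cdot+\theta)$ is a trajectory for the unshifted $(w,\tau)$ with a disturbance bounded by a constant multiple of $\|(w,\tau)(t+\theta)-(w,\tau)(t)\|$. As noted in its proof,~\eqref{eq:iss} applies with $v_a=0$ and this bounded $v_b$. Letting $t_0\to-\infty$ gives a constant $L_4$, independent of $\theta$, such that
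\[ \sup_t\|x_*(t+\theta)-x_*(t)\|\le L_4\sup_t\int_t^{t+1}\|(w,\tau)(s+\theta)-(w,\tau)(s)\|\,\rd s. \]
The remaining claims follow.
\end{proof}

\subsection{Tests at the equilibria of a single system}

In this subsection $m=p=1$ and $G=1$. Any positive steady-state gain can be absorbed into $f$. Fixed points of $f(\cdot,w)$ lie in the core, so~\eqref{eq:scalar} shows that \ref{H} implies:
\begin{enumerate}[label={\bfseries (E)},ref={\rm (E)}]
\item\label{E} $|\partial_yf(y,w)|<1$ whenever $w\in W$ and $y=f(y,w)$.
\end{enumerate}
Condition \ref{E} concerns only constant forcing and infinitesimal perturbations. For negative feedback, the sign of the Schwarzian derivative $Sg:=g'''/g'-\frac32(g''/g')^2$ determines whether it is enough.

\begin{proposition}\label{prop:schwarz}
Let $g:\mR\to\mR$ be bounded, Lipschitz, continuously differentiable and nonincreasing, and let $f(y,w)=\beta g(y)+\alpha$ for $w=(\beta,\alpha)$.
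\begin{enumerate}[label={\rm(\arabic*)}]
\item Let $W\subset(0,\infty)\times\mR$ be compact and convex. If $g$ is $C^3$ with $g'<0$ and $Sg\le0$ on a neighbourhood of $U^*$, then \ref{E} and \ref{H} are equivalent.
\item If $g$ is $C^3$ near a point $y_0$ with $g'(y_0)<0<Sg(y_0)$, then there is a singleton $W\subset(0,\infty)\times\mR$ for which \ref{E} holds and \ref{H} fails.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Assume \ref{E}. Since $W$ is connected, $f(U^*\times W)=U^*$. The function $a:=|g'|^{-1/2}$ is convex on $U^*$, because $a''=-\frac12(Sg)a$. Define $b$ on $g(U^*)$ by $b(g(y)):=1/a(y)$. Since $g'=-a^{-2}$, we have $b'(g(y))=a'(y)$. As $g$ decreases, $b$ is concave.

Fix $w=(\beta,\alpha)\in W$, and let $y_w\in U^*$ be the fixed point of $f(\cdot,w)$. The function
\[ z\mapsto a(\beta z+\alpha)-\beta b(z) \]
is convex on $g(U^*)$, and its derivative vanishes at $z=g(y_w)$. Its minimum is therefore $a(y_w)(1-\beta|g'(y_w)|)$, which is positive. By compactness there is $\gamma<1$ such that
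\begin{equation}\label{eq:sandwich}
\beta b(z)\le\gamma\,a(\beta z+\alpha)\quad\forall\,z\in g(U^*),\ \forall\,(\beta,\alpha)\in W.
\end{equation}
For $u\in U^*$ define
\[ \phi(u):=\max\{\beta b(z):z\in g(U^*),\ (\beta,\alpha)\in W,\ \beta z+\alpha=u\}. \]
In the variables $(\beta,\alpha,\zeta)$, with $\zeta=\beta z$, this maximises the continuous concave function $\beta b(\zeta/\beta)$ over the section $\zeta+\alpha=u$ of a compact convex set. Hence $\phi$ is positive, concave and upper semicontinuous, and so continuous. By~\eqref{eq:sandwich}, $\phi\le\gamma a$. Consequently,
\[ \beta|g'(y)|\phi(y)\le\gamma\beta/a(y)=\gamma\beta\,b(g(y))\le\gamma\,\phi(f(y,w)), \]
which is~\eqref{eq:scalar}.

(2) Put $f_\beta(y):=y_0+\beta(g(y)-g(y_0))$ and $\beta_0:=1/|g'(y_0)|$. The first three derivatives of $f_{\beta_0}\circ f_{\beta_0}$ at $y_0$ are $1$, $0$ and $2Sg(y_0)$. Hence there are $y_1>y_0$ and $\beta\in(0,\beta_0)$ with $f_\beta(f_\beta(y_1))>y_1$. The only fixed point of $f_\beta$ is $y_0$, so \ref{E} holds. By boundedness, $f_\beta\circ f_\beta$ has a fixed point $y_2>y_1$. Both $y_0$ and $y_2$ lie in $U^*$. Integration of~\eqref{eq:scalar} gives $d_\phi(y_0,y_2)\le\gamma^2d_\phi(y_0,y_2)$, which forces $\gamma\ge1$.
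\end{proof}

We turn to recruitment functions $f(y,\beta)=\beta g(y)$ with $g(y)=yr(y)$, where $r:(0,\infty)\to(0,\infty)$ is $C^2$ and $r'<0$. Assumption \ref{A2} is not imposed here. Put $\theta(y):=-2r(y)/(yr'(y))$, so that $yg'/g=1-2/\theta$, and assume:
\begin{enumerate}[label={\bfseries (D)},ref={\rm (D)}]
\item\label{D} $y\theta'(y)=-P(\theta(y))$, where $P$ is positive, nondecreasing and concave on the range of $\theta$, and $\theta(y_c)=1$ for some $y_c$.
\end{enumerate}
Then $\theta$ decreases and tends to infinity as $y\searrow0$, so $g$ is unimodal. The slope at the positive equilibrium passes through $-1$ when $\beta$ equals $\beta_c:=1/r(y_c)$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:unimodal}
Assume \ref{D}, and put $\bar y:=\beta_c\max g$. There is a continuous concave function $\phi:(0,\bar y)\to(0,\infty)$, increasing near zero, such that
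\[ \beta|g'(y)|\phi(y)<\phi(\beta g(y))\quad\forall\,y\in(0,\bar y),\ \forall\,\beta\in(0,\beta_c). \]
\end{lemma}

A trajectory is called \emph{persistent} if all its outputs are bounded below by a positive constant.

\begin{proposition}\label{prop:unimodal}
Assume \ref{A1} and \ref{D}, and let $W=[\beta_1,\beta_2]$ with $0<\beta_1\le\beta_2<\beta_c$. Consider~\eqref{eq:lure}, or any network, with $v=0$. Any two persistent trajectories with the same forcing and bounded delays converge to one another exponentially. If the forcing and delays are jointly Stepanov almost periodic, then every persistent state trajectory converges to an almost periodic function.

The constant $\beta_c$ is sharp: for every constant $\beta>\beta_c$, the positive equilibrium is unstable for some delay-free, single-input, single-output linear part satisfying \ref{A1} with $G=1$.
\end{proposition}

\begin{proof}
The outputs have upper limits at most $\beta_2\max g<\bar y$. Thus both trajectories eventually have outputs in an interval $[y_-,y_+]\subset(0,\bar y)$ with $y_+>\beta_2\max g$. Reduce $y_-$ so that $\phi$ increases on $(0,y_-]$. Choose a $C^1$ function $\chi$ from $\mR$ into a compact subset of $(0,\bar y)$, with $0\le\chi'\le1$ and $\chi(y)=y$ on $[y_-,y_+]$.

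The nonlinearity $\hat f(y,\beta):=\beta g(\chi(y))$ satisfies \ref{A2}, and its core is a compact subset of $(0,y_+]$. There $\phi(y)\le\phi(\chi(y))$, so Lemma~\ref{lem:unimodal} gives $|\partial_y\hat f|\,\phi<\phi\circ\hat f$. By compactness, \ref{H} holds for $\hat f$. The two trajectories are eventually trajectories for $\hat f$, so Theorem~\ref{thm:main} and Corollary~\ref{cor:ap} apply.

If $\beta>\beta_c$, then the positive equilibrium $y_*$ exceeds $y_c$, and the slope there is $-k$ with $k=2/\theta(y_*)-1>1$. For the chain of lags with transfer function $(1+s)^{-n}$, the linearisation has the eigenvalue $-1+k^{1/n}\e^{{\rm i}\pi/n}$. Its real part is positive for large $n$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
Let $g(y)=1/(1+y^n)$ for $y\ge0$ and $g(y)=1$ for $y<0$, where $1<n\le3$. Take $G=1$ and $f=\beta g+\alpha$, with $W=[\beta_1,\beta_2]\times[0,\alpha_2]$ and $\beta_1>0$. This describes repression with varying maximal and basal production rates. The core lies in $(0,\infty)$, where $Sg=-(n^2-1)/(2y^2)<0$.

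Put $y_c:=(n-1)^{-1/n}$. At an equilibrium $\beta g(y)\le y$, so $\beta|g'(y)|\le ny^n/(1+y^n)$, with equality when $\alpha=0$. This bound is less than one precisely for $y<y_c$. On $[y_c,\infty)$ the function $|g'|$ decreases, because $n\le3$. Hence \ref{E} is equivalent to $\beta_2|g'(y_c)|<1$. Proposition~\ref{prop:schwarz} now gives
\[ \Lambda<1\quad\Longleftrightarrow\quad\beta_2<n(n-1)^{-1-1/n}, \]
for all $\beta_1$ and $\alpha_2$. For $n=2$ the threshold is $2$, whereas the test $\beta_2\sup|g'|<1$ requires $\beta_2<8/(3\sqrt3)\approx1.54$. As $n\searrow1$, the exact threshold tends to infinity and the threshold of the slope test tends to one.
\end{example}

\begin{example}
For $r(y)=(1+y^n)^{-b}$ with $b,n>0$ and $bn>2$, we have $\theta=2(1+y^{-n})/(bn)$. Thus \ref{D} holds with $P(\theta)=n\theta-2/b$, and
\[ \beta_c=\Big(\frac{bn}{bn-2}\Big)^b. \]
The case $n=1$ is Hassell's law. The case $b=1$ shows that all persistent solutions of the Mackey--Glass equation
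\[ \dot x(t)=-x(t)+\beta(t)\frac{x(t-\tau(t))}{1+x(t-\tau(t))^n},\qquad n>2, \]
converge to one another exponentially if $\tau$ is bounded and $0<\inf\beta\le\sup\beta<n/(n-2)$. For $r(y)=\exp(-y^n)$ we have $P(\theta)=n\theta$ and $\beta_c=\e^{2/n}$. In all these cases $g'(0+)=1$, so a global slope test requires $\sup\beta<1$, which excludes persistence.
\end{example}

\begin{example}
Concavity cannot be omitted from~\eqref{eq:weight}, even for cooperative systems. Let $m=p=2$, $G=I$, $W=[-1,1]$ and $s(t):=t+t^3$. Let $f$ satisfy \ref{A2}, with
\[ f_1(y,w)=s(y_2),\qquad f_2(y,w)=\tfrac12s^{-1}(y_1)+w\qquad\text{for }y\in U:=[-10,10]\times[-2,2]. \]
Then $\sI(U)=U$, so $U\subseteq U^*$. On $U$, the weights $\phi_1=\sqrt2\,s'\circ s^{-1}$ and $\phi_2=1$ satisfy~\eqref{eq:weight} with $\gamma=1/\sqrt2$. Thus the steady-state iteration is a contraction on $U$ for every forcing sequence. However, $\phi_1$ is not concave. Any weights satisfying~\eqref{eq:weight} obey
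\[ 4\phi_2(\pm1)\le\gamma\phi_1(\pm2),\qquad\tfrac12\phi_1(0)\le\gamma\phi_2(\pm1). \]
If $\phi_1$ is concave, then $\phi_1(2)+\phi_1(-2)\le2\phi_1(0)$, and so $\gamma^2\ge2$. Hence $\Lambda\ge\sqrt2$, and entrainment fails in the sense of Theorem~\ref{thm:main}.
\end{example}

\section{Summary}\label{sec:summary}

For positive Lur'e systems satisfying \ref{A1} and \ref{A2}, the concave gain $\Lambda$ decides whether there is a delay-independent incremental gain under small disturbances. It is given both by linear inequalities for concave weights and by spectral radii at the approximate equilibria of networks. The first description certifies stability, and the second produces counterexamples. The constant-weight test of~\cite{pg} is the special case suited to unconstrained forcing. For the two scalar classes of Section~\ref{sec:cons}, the slope at the equilibria of the system itself gives the sharp threshold. We have not determined the exact condition for a general nonlinearity when the linear part is delay-free and the number of channels is fixed.

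\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
Choose weights satisfying~\eqref{eq:weight} with a constant smaller than $\gamma$. With the constant $\gamma$, the inequalities are strict on a compact set. They remain strict when each weight is replaced by a sufficiently fine piecewise affine interpolant, which is again positive and concave. Continue the outermost affine pieces a short distance beyond $U^*_j$, and extend by constants from there. If $U_j^*$ is a point, use a constant throughout. By continuity and compactness,~\eqref{eq:robust} holds for some slightly larger box $V$, on which the weights are concave, and some $\eps>0$.

For~\eqref{eq:contract}, join $Z$ to $Z'$ entrywise by geodesics $Z^\theta$, and put $r:=\max d_k(z_{ik},z'_{ik})$. By~\eqref{eq:robust}, the path $a^\theta:=f_j(Y(Z^\theta)+e,w)+v$ satisfies $|\partial_\theta a^\theta|\le\gamma r\phi_j(a^\theta)$. Divide by $\phi_j(a^\theta)$ and integrate.
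\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Put $U^{0,\eps}:=U^0+[-2\eps,2\eps]^m$ and $U^{l+1,\eps}:=\sI(U^{l,\eps})+[-2\eps,2\eps]^m$. All these boxes contain $U^*$. Choose $n$ such that $\sI^n(U^0)$ lies in the interior of $V$. By continuity of $\sI$, there is $\eps>0$ with $U^{n,\eps}\subseteq V$.

Along the trajectories in question, $u(t)$ always lies in $U^{0,\eps}$, and the state is bounded by a constant $R'$ depending only on the network and $R$. Choose $T$ with $L\|\tilde C\e^{\tilde AT}\|(R'+\|x^0\|)\le\eps$. Suppose that $u(t)$ lies in $U^{l,\eps}$ for all $t\ge s$. For $t\ge s+T+h$, formula~\eqref{eq:rep} gives $Z\in(U^{l,\eps})^p$ with $|u_\nu(t)-F_{j(\nu)}(Z,w_\nu(t))|\le2\eps$. Hence $u(t)$ lies in $U^{l+1,\eps}$. By induction, $T_1:=n(T+h)$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unimodal}]
After rescaling $y$ and $r$, we may assume that $y_c=\beta_c=1$. Put $q:=P(1)/P$ and $\ell(y):=1-P(1)\log y$. The function $q$ is nonincreasing with $q(1)=1$. Writing $\theta=\theta(y)$, assumption \ref{D} gives
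\begin{equation}\label{eq:ell}
\ell(y)=1+\int_1^\theta q(t)\,\rd t,\qquad\ell(g(y))=1+\int_1^\theta\Big(1-\frac2t\Big)q(t)\,\rd t.
\end{equation}
Let $s:=1/q(2)-1\ge0$ and $q_s(t):=1/(1+s(t-1))$. Since $1/q$ is concave, we have $q\le q_s$ on $[1,2]$, and $q\ge q_s>0$ on the rest of the range of $\theta$. Define
\[ c:=\int_1^2\Big(\frac2t-1\Big)\rd t=2\log2-1,\qquad\eta:=\frac c{\max\{1,s\}},\qquad\psi:=\min\{1+\eta,\ell\}, \]
and $\phi(y):=y\psi(y)$. The maximum of $g$ is attained where $\theta=2$, so~\eqref{eq:ell} gives $\ell>1-c>0$ on $(0,\bar y)$. Thus $\phi$ is positive there. It is concave and is linear near zero.

We claim that, for $0<y<\bar y$,
\[ \text{(a)}\quad|1-2/\theta|\,\psi(y)<1+\eta,\qquad\qquad\text{(b)}\quad|1-2/\theta|\,\psi(y)\le\ell(g(y)). \]
Since $\ell(g(y))<\ell(\beta g(y))$ for $\beta<1$, these imply $|1-2/\theta|\psi(y)<\psi(\beta g(y))$. Multiplication by $\beta g(y)$ then proves the lemma.

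{\sc Proof of (a).} This is clear if $\theta>1$. For $\theta\le1$, put $\sigma:=1-\theta$ and $\lambda:=1-\ell(y)=\int_\theta^1q$, so that $\sigma\le\lambda<c$. Then
\[ (2/\theta-1)\,\ell(y)=(2/\theta-1)\big(\theta-(\lambda-\sigma)\big)\le1+2\sigma-\lambda. \]
If $s\le1$, then $2\sigma-\lambda\le\lambda<c=\eta$. If $s>1$, then $s\lambda\ge s\int_\theta^1q_s=-\log(1-s\sigma)$, and so
\[ s(2\sigma-\lambda)\le\max_{z<1}\big(2z+\log(1-z)\big)=1-\log2<c=s\eta. \]

{\sc Proof of (b).} The functions $q(t)$ and $(2/t-1)q(t)$ are at least one for $t\le1$ and at most one for $t\ge1$. By~\eqref{eq:ell}, $\ell(y)\le\theta$ and $\ell(g(y))\ge2-\theta$. This proves (b) for $\theta\le2$.

For $\theta>2$, put $k:=2/\theta\in(0,1)$ and $J:=\int_1^\theta(1-2/t)q_s(t)\,\rd t$. The comparison of $q$ with $q_s$ gives $\ell(g(y))\ge1+J$. It therefore suffices to show that $k+J\ge\eta(1-k)$.

If $s\le1$, then $1/t\le q_s(t)\le1$ for $t\ge1$. Splitting the integral at $t=2$ gives $J\ge-c-\log k+k-1$. Hence
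\[ k+J-\eta(1-k)\ge(2+c)k-\log k-1-2c\ge\log(2+c)-2c>0, \]
where the last step uses $\log(2+c)>0.86$ and $2c<0.78$.

If $s>1$, then $sq_s(t)\ge1/t$ for $t\ge1$. Since $1-2/t$ is at least $-1$ on $[1,2]$ and is nonnegative afterwards,
\[ sJ\ge\int_1^\theta\Big(1-\frac2t\Big)\frac{\rd t}t-\int_1^2\Big(sq_s(t)-\frac1t\Big)\rd t=c-1+k-\log\big(k(1+s)\big). \]
With $z:=k(1+s)$, we obtain $s(k+J)\ge c+z-1-\log z\ge c=s\eta$, as required.
\end{proof}

\end{document}
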